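# The stability of score equivalence for decomposable metrics

Claude

*Autonomous unpublished manuscript*

A score metric for learning Bayesian networks is *regular* if and only if it is decomposable and score-equivalent [Studený 2002]. This fact supports the algebraic approach to learning, because a regular metric is an affine function of the *standard imset*.

This paper asks whether the fact is stable. Suppose that a decomposable metric separates equivalent graphs by at most $\Delta$. How closely, uniformly in the graph and the data, can a regular metric approximate it?

Consider discrete data on $n$ variables and graphs with at most $k$ parents per node. For each fixed $k\ge 2$, the worst-case distance has the exact order
$$n^{\,1-1/(k-1)}\cdot\Delta .$$
Thus the characterization is stable independently of $n$ with two parents, while with three parents a factor of order $\sqrt n$ is unavoidable. Without a parent bound the factor has order $n$.

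The growth with $n$ comes from one clause in the definition of regularity: the term attached to a set of variables may depend only on the data for those variables. For a single fixed database, the distance is at most $(k+1)\Delta$ for every $n$. This bound is optimal up to a factor of order $\ln^2(k+1)$.

## Score metrics

Let $N$ be a set of $n\ge2$ nodes with finite sample spaces, and let $1\le k\le n-1$. Juxtaposition denotes union, so $iB=\{i\}\cup B$.

- $\mathsf{DAGS}(N,k)$ is the class of acyclic directed graphs (DAGs) over $N$ in which every parent set $pa(i)$ has at most $k$ elements. The choice $k=n-1$ imposes no restriction.
- Data $D\in\mathsf{DATA}(N,d)$ form a table with $d$ rows and one column for each node. The subtable with columns in $A$ is $D_A$.
- A *score metric* is a real function on $\mathsf{DAGS}(N,k)\times\mathsf{DATA}(N,d)$.

A metric $S$ is *decomposable*, and a metric $R$ is *regular*, if they have the respective forms
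$$S(G,D)=\sum_{i\in N}s(i|pa(i);D),\qquad R(G,D)=\sum_{i\in N}\big[t(i\,pa(i);D)-t(pa(i);D)\big].$$
Here $s(i|B;D)$ depends on the data only through $D_{iB}$, and $t(A;D)$ only through $D_A$. The argument $D$ is omitted when it is clear.

Write $\delta_A$ for the indicator of $A$ on the power set of $N$. The standard imset of $G$ is
$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\big(\delta_{pa(i)}-\delta_{i\,pa(i)}\big),$$
so $R(G)=t(N)-t(\emptyset)-\langle t,u_G\rangle$.

Two DAGs are *equivalent* if they encode the same conditional independence statements. We use two known facts.

- DAGs $K,L$ are equivalent iff $u_K=u_L$ [Studený 2002], [Studený 2005].
- Equivalent DAGs have the same adjacencies [Verma Pearl 1990].

## Defect of a score metric

Define the *defect* of a decomposable metric and its *distance from regularity* by
$$\Delta(S)=\max_{D}\ \max_{K,L\text{ equivalent}}|S(K,D)-S(L,D)|,$$
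$$\rho(S)=\inf_{R\text{ regular}}\ \max_{G,D}|S(G,D)-R(G,D)|.$$
All graphs range over $\mathsf{DAGS}(N,k)$.

- $\kappa(n,k)$ is the least constant such that $\rho(S)\le\kappa(n,k)\Delta(S)$ for all finite sample spaces, all $d$ and all decomposable $S$.
- $\kappa_0(n,k)$ is the same constant when both definitions use one fixed database. Equivalently, all sample spaces have one element.

Clearly $\Delta(S)\le2\rho(S)$, and the defect can be positive. Hence $\frac12\le\kappa_0(n,k)\le\kappa(n,k)$.

**Theorem 1** One has $\kappa(n,1)\le2$ and $\kappa(n,2)\le27$. For $2\le k\le n-1$,
$$\frac{1}{256k}\,n^{1-1/(k-1)}\ \le\ \kappa(n,k)\ \le\ 28k\,n^{1-1/(k-1)}.$$
Moreover, there are absolute constants $c,c'>0$ such that $cn\le\kappa(n,k)\le n$ whenever $k\ge c'\ln n$ or $k=n-1$.

**Theorem 2** There is an absolute constant $c>0$ such that, for $1\le k\le n-1$,
$$\frac{ck}{\ln^2(k+1)}\ \le\ \kappa_0(n,k)\ \le\ k+1.$$

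The obstruction at three parents also affects which graph is learned.

**Theorem 3** Fix $k\ge3$ and let $n$ be sufficiently large. There is a decomposable metric $S'$ for binary data with at most $n$ rows such that $\Delta(S')\le24k\,n^{1/(k-1)}$ and the following holds. For every regular $R$, there are data $D$ and a maximizer $\hat G$ of $R(\cdot,D)$ over $\mathsf{DAGS}(N,k)$ with
$$S'(\hat G,D)\le\max_G S'(G,D)-n/13.$$

The closest earlier results treat defect zero. They are Observation 1 of [Studený 2002] and, for fixed data, Lemma 5 of [Cussens et al. 2017]. Metrics with positive defect are in use, for example K2 [Cooper Herskovits 1992], and the spread of a score within equivalence classes has been measured numerically [Nazari et al. 2026]. I know of no earlier bound on $\rho$ in terms of $\Delta$.

The question belongs to the stability theory begun in [Hyers 1941]. Its model is the theorem that a nearly additive set function is close to an additive one, with a constant independent of the ground set [Kalton Roberts 1983], [Feige et al. 2017].

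## Gaps and weights

Fix a decomposable $S$ and write $\Delta=\Delta(S)$. A pair $(T,C)$ of disjoint sets is *admissible* if $T\neq\emptyset$ and $|TC|\le k+1$. For an ordering $\sigma=(i_1,\dots,i_p)$ of $T$, put
$$s[\sigma|C]=\sum_{j=1}^p s(i_j\,|\,C\,i_1\dots i_{j-1}).$$
The *gap* $g(T|C;D)$ is the largest difference $s[\sigma|C]-s[\tau|C]$ between two orderings of $T$. It depends only on $D_{TC}$ and vanishes if $|T|=1$.

**Observation 1** Let $(T_1,C_1),\dots,(T_q,C_q)$ be admissible, with $T_j\cap T_lC_l=\emptyset$ for $l<j$. Then $\sum_j g(T_j|C_j;D)\le\Delta$ for every $D$.

*Proof.* Order each $T_j$. Give each of its nodes, as parents, the set $C_j$ and its predecessors in $T_j$. All other nodes have no parents. Listing those other nodes first, followed by $T_1,\dots,T_q$, shows that the graph is acyclic.

The contribution of $T_j$ to the standard imset telescopes to $\delta_{C_j}-\delta_{T_jC_j}$. Thus all choices of orderings give equivalent DAGs. Compare the choice that maximizes every $s[\sigma|C_j]$ with the choice that minimizes every one. ∎

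The next statement is a form of the classical greedy argument for weighted matchings (see [Avis 1983]).

**Observation 2** Consider finitely many items $\alpha$, each with a value $g_\alpha\ge0$ and sets $\emptyset\ne T_\alpha\subseteq U_\alpha\subseteq N$, where $|U_\alpha|\le p$. Suppose that every sequence of items satisfying $T_{\alpha_j}\cap U_{\alpha_l}=\emptyset$ for $l<j$ has total value at most $\Lambda$. Then there are weights $w(i)\ge0$ with
$$\sum_i w(i)\le p\Lambda,\qquad g_\alpha\le\max_{i\in T_\alpha}w(i)\quad\text{for all }\alpha.$$

*Proof.* Repeatedly choose the most valuable item $\alpha$ for which $T_\alpha$ contains no marked node. Mark the unmarked nodes of $U_\alpha$ and give them weight $g_\alpha$. Nodes that are never marked get weight zero.

The chosen sequence satisfies the hypothesis, which bounds the total weight. Any item $\alpha$ is still eligible at the step when a node of $T_\alpha$ is first marked. That node therefore receives weight at least $g_\alpha$. ∎

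## Construction of a regular metric I

Let $\sigma$ be a sequence of at most $k-1$ distinct nodes, possibly empty, and let $C$ be its set of nodes. A *priority rule* assigns to every such $\sigma$ non-negative weights $w_\sigma(i;D)$, $i\notin C$. They must depend only on $D_C$ and satisfy
$$g(T|C;D)\le\max_{i\in T}w_\sigma(i;D)\quad\text{whenever }(T,C)\text{ is admissible}.\tag{1}$$

**Observation 3** Every priority rule yields a regular metric whose local errors
$$\varepsilon(b|B)=s(b|B)-t(bB)+t(B)$$
satisfy $|\varepsilon(b|B)|\le\Delta$. Moreover, if $\varepsilon(b|B;D)\neq0$, then there are distinct nodes $h_1,\dots,h_j,h_{j+1}=b$, with $0\le j\le k-1$, such that
$$|\varepsilon(b|B;D)|\le w_{h_1\dots h_l}(h_{l+1};D)\qquad\text{for }l=0,\dots,j.\tag{2}$$

*Proof.* List the elements of each set $A$ with $|A|\le k+1$ as follows. After a prefix $\sigma$, take the remaining element with the largest weight $w_\sigma$, breaking ties by a fixed order of $N$. After $k$ steps at most one element remains, and it goes last. The list depends only on $D_A$. Put $t(A)=s[\text{list of }A\,|\,\emptyset]$.

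Let $h_1,\dots,h_j$ be the nodes preceding $b$ in the list of $bB$. The list of $B$ starts with the same nodes. Hence $t(bB)$ and $t(B)+s(b|B)$ are the values of two orderings of $bB$ with this common prefix. If $j=k$, the orderings coincide and the error is zero.

Otherwise, let $l\le j$ and $C=\{h_1,\dots,h_l\}$. Cancelling the first $l$ terms gives
$$|\varepsilon(b|B)|\le g(bB\setminus C\,|\,C).$$
This is at most $\Delta$ by Observation 1. It is at most $w_{h_1\dots h_l}(h_{l+1})$ by (1) and the choice of $h_{l+1}$. ∎

*Proof of the upper bound in Theorem 2.* Apply Observation 2 to all admissible pairs $(T,C)$, with value $g(T|C)$ and $U=TC$. By Observation 1 we may take $\Lambda=\Delta$, so $\sum_i w(i)\le(k+1)\Delta$.

Since the data are fixed, $w_\sigma=w$ is a priority rule. Now (2) gives $|\varepsilon(b|B)|\le w(b)$ for every $B$. Sum over $b$. ∎

In this case the construction uses a single order of $N$. For fixed $k$, it takes polynomial time given the table of local scores.

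## Construction of a regular metric II

For variable data, the weights must be chosen without looking at columns outside $C$.

Suppose first that $\sigma$ has length at most $k-2$, or that $k=1$ and $\sigma$ is empty. For each value of $D_C$, apply Observation 2 to the sets $T$ admissible with $C$, taking $U=T$ and the values
$$\max\{g(T|C;D')\,;\ D'_C=D_C\}.$$
For disjoint sets $T$, a single database attains all these maxima. Observation 1 therefore applies, and we get weights satisfying (1) and
$$\sum_i w_\sigma(i;D)\le(k+1)\Delta.\tag{3}$$

For sequences of length $k-1$, one can bound the weights simultaneously over all choices of the last node. This saving determines the exponent in Theorem 1.

**Observation 4** Let $k\ge2$ and let $\sigma$ have length $k-2$ and node set $C$. There are weights $w_{\sigma h}$, $h\notin C$, that depend only on $D_{Ch}$, satisfy (1) for the set $Ch$, and obey
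$$\sum_{i\notin C}\ \max_{h\notin Ci}w_{\sigma h}(i;D)\le24\Delta\qquad\text{for every }D.\tag{4}$$

*Proof.* Fix $D_C$. For distinct $a,b,h\notin C$ and a column $y$ of $h$, let $\gamma(ab|h,y)$ be the maximum of $g(ab|Ch)$ over the columns of $a$ and $b$, with $D_h=y$.

An *arrangement* consists of a column $y_h$ for each $h\notin C$ and a family of disjoint pairs in $N\setminus C$. Each pair $ab$ carries a label $h\notin Cab$ and has value $\gamma(ab|h,y_h)$. Choose an arrangement of maximum total value $\Lambda$.

We claim that $\Lambda\le3\Delta$. Join each pair to the pair containing its label, if there is one. Every subgraph of the resulting graph has at most as many edges as vertices, and hence has a vertex of degree at most two. The graph is therefore 3-colourable. Within one colour class, no label belongs to a pair of that class. So one database attains all values in the class, and their sum is at most $\Delta$ by Observation 1. This proves the claim.

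Let $\pi(i)$ be the value of the pair containing $i$, or zero if there is none. Let $\Lambda_h$ be the total value of the pairs labelled $h$. Then $\sum_i\pi(i)=2\Lambda$ and $\sum_h\Lambda_h=\Lambda$.

For any $h$, any column $y$ and any family $\mathcal P$ of disjoint pairs outside $Ch$,
$$\sum_{ab\in\mathcal P}\big[\gamma(ab|h,y)-\pi(a)-\pi(b)\big]\le\Lambda_h.$$
To see this, remove from the arrangement all pairs that are labelled $h$ or meet a pair of $\mathcal P$. Change $y_h$ to $y$ and insert $\mathcal P$ with label $h$. By maximality, the total value does not increase.

Apply Observation 2 to the pairs outside $Ch$, with $U=T$ and with the positive parts of the brackets as values. It gives weights $q_{h,y}\ge0$ such that
$$\sum_i q_{h,y}(i)\le2\Lambda_h,\qquad \gamma(ab|h,y)\le\pi(a)+\pi(b)+q_{h,y}(a)+q_{h,y}(b).$$
Thus $w_{\sigma h}=2(\pi+q_{h,D_h})$ satisfies (1). The sum in (4) is at most $2(2\Lambda+2\sum_h\Lambda_h)=8\Lambda\le24\Delta$. ∎

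*Proof of the upper bounds in Theorem 1.* Use this priority rule in Observation 3. Fix $D$ and put $E(b)=\max_B|\varepsilon(b|B;D)|$. For every $G$,
$$|S(G,D)-R(G,D)|\le\sum_bE(b)\le n\Delta.$$
By (2), (3) and (4), the sum is at most $2\Delta$ for $k=1$, and at most $3\Delta+24\Delta$ for $k=2$.

Let $k\ge3$. We may assume $\Delta>0$. For $0<\lambda<\Delta$, put $z=8k\Delta/\lambda$. Every $b$ with $E(b)>\lambda$ ends a sequence as in (2) whose weights all exceed $\lambda$.

- For each $j\le k-2$, inequality (3) allows at most $z$ choices at each step. This gives at most $z^{j+1}$ nodes $b$.
- For $j=k-1$, there are at most $z^{k-2}$ choices of $h_1,\dots,h_{k-2}$. By (4), each allows at most $z$ nodes $b$, over all $h_{k-1}$ together.

Since $z\ge 2$, at most $3z^{k-1}$ nodes have $E(b)>\lambda$. For $\lambda\ge\Delta$ there are none. With $\lambda_0=8k\Delta(3/n)^{1/(k-1)}$, we obtain
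$$\sum_bE(b)\le\int_0^\infty n\min\{1,(\lambda_0/\lambda)^{k-1}\}\,d\lambda\le2n\lambda_0\le28k\,n^{1-1/(k-1)}\Delta.\qquad∎$$

## Equivalence and closed walks

The lower bounds require control of all pairs of equivalent DAGs. Equality of standard imsets provides it.

**Observation 5** If $K$ and $L$ are equivalent, then $N$ has a partition into *blocks* with the following properties.

- Each block $T$ has a closed walk through subsets of $N$ whose steps are exactly
$$pa_K(i)\longrightarrow i\,pa_K(i)\quad\text{and}\quad i\,pa_L(i)\longrightarrow pa_L(i),\qquad i\in T.$$
In particular, all sets on this walk agree outside $T$.
- The blocks can be ordered so that each $K$-parent of a node lies in the same block as that node or in an earlier one.

*Proof.* The equation $u_K=u_L$ says that every subset of $N$ is entered and left equally often by the $2n$ displayed steps. They therefore split into closed walks. A closed walk contains the step adding $i$ iff it contains the step deleting $i$. This gives the partition.

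A node outside $T$ that is a $K$-parent of one node of $T$ is a $K$-parent of every node of $T$. A directed cycle among blocks would thus give a directed cycle in $K$. ∎

## Test graphs

Under a regular metric, adding $a$ to the parent set $C$ of $b$ has the same effect as adding $b$ to the parent set $C$ of $a$. We exploit this for many triplets at once.

A *test graph* for $S$ is a bipartite graph $\Gamma$ with *left* and *right* vertices. Each vertex $\omega$ carries data $D^\omega$. Each edge $e$ carries an elementary triplet $\langle a_e,b_e|C_e\rangle$, that is, two distinct nodes and a set avoiding them, with $|C_e|\le k-1$. We require three conditions.

- **(T1)** The data at the two ends of $e$ agree on $a_eb_eC_e$.
- **(T2)** At a left vertex $\omega$, the nodes $b_e$, $e\ni\omega$, are distinct and lie outside all sets $a_fC_f$, $f\ni\omega$. At a right vertex the same holds with $a$ and $b$ exchanged.
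- **(T3)** For the data at the ends of $e$, one has $s(b_e|a_eC_e)=1$ and $s(b_e|C_e)=s(a_e|b_eC_e)=s(a_e|C_e)=0$.

**Observation 6** If $S$ has a test graph $\Gamma$, then $\rho(S)\ge|E(\Gamma)|/(2|V(\Gamma)|)$.

*Proof.* For a left vertex $\omega$, let $G^-_\omega$ give each $b_e$, $e\ni\omega$, the parents $C_e$, and let $G^+_\omega$ give it the parents $a_eC_e$. Other nodes have no parents. For a right vertex, exchange $a$ and $b$. These graphs are DAGs by (T2).

Given a regular $R$, the number
$$\iota_e=t(a_eb_eC_e)+t(C_e)-t(a_eC_e)-t(b_eC_e)$$
is the same at both ends of $e$, by (T1). For the data $D^\omega$, condition (T3) gives
$$(S-R)(G_\omega^+)-(S-R)(G^-_\omega)=\begin{cases}\sum_{e\ni\omega}(1-\iota_e)&\text{if }\omega\text{ is left},\\ -\sum_{e\ni\omega}\iota_e&\text{if }\omega\text{ is right}.\end{cases}$$
The sum over left vertices minus the sum over right vertices is $|E(\Gamma)|$. Each vertex contributes at most $2\max|S-R|$. ∎

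Averaging certificates of this kind are used for additive set functions in [Chierichetti et al. 2015].

## Examples of score metrics I

This section proves the lower bound $n^{1-1/(k-1)}/(256k)$ in Theorem 1. Put
$$r=k-1,\qquad M=\lfloor n/4\rfloor,\qquad m=r\lceil M^{1/r}\rceil\le2rn^{1/r}.$$
If $n<4$ or $m>n/2$, then $n^{1-1/r}<4r$, and the bound follows from $\kappa\ge\frac12$.

Otherwise, choose disjoint sets $H,V\subseteq N$ with $|H|=m$ and $M<|V|=2^\ell\le2M$. Call the nodes of $H$ *hubs*, and identify $V$ with $\mathbb F_2^\ell$. Since $\binom mr\ge(m/r)^r\ge M$, there is a family $\mathcal C$ of $M$ distinct $r$-subsets of $H$. Give its members distinct non-zero labels $\xi_C\in V$.

The data are binary, with rows indexed by $\mathcal C$. The graph $\Gamma$ is the cube $\{0,1\}^{\mathcal C}$, with the vertices of even weight on the left.

- In $D^\omega$, the entry of hub $h$ in row $C$ is $\omega_C$ if $h\notin C$, and zero if $h\in C$. All other columns are zero.
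- Put $v(\omega)=\sum_C\omega_C\,\xi_C\in V$.
- If an edge $e$ joins a left $\omega$ to a right $\omega'$ in coordinate $C$, put $a_e=v(\omega)$, $b_e=v(\omega')$ and $C_e=C$.

Thus each hub records all coordinates except those that name it, as in the "number on the forehead" model [Chandra et al. 1983]. The map $v$ is the syndrome map familiar from Hamming codes.

Conditions (T1) and (T2) hold by construction. Call $e$ *visible* in arbitrary data $D$ if $D_{C_e}=D^\omega_{C_e}$ for the ends $\omega$ of $e$. Define
$$s(i|B;D)=\begin{cases}1&\text{if }i=b_e\text{ and }B=a_eC_e\text{ for some visible }e,\\0&\text{otherwise.}\end{cases}$$
This depends on the data only through $D_B$.

For $C'\ne C$ there is a hub in $C\setminus C'$, so the columns $D^\omega_C$ determine every coordinate of $\omega$ except $\omega_C$. Consequently, *for each $C$, at most one edge with $C_e=C$ is visible.* Condition (T3) follows, and Observation 6 gives $\rho(S)\ge M/4$.

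**Observation 7** For every $D$, there are at most $2m$ vertices of $\Gamma$ that cover all visible edges.

*Proof.* We use a separator induction in the manner of [Mader 1972]. Put $\nu(u)=0$ for $u<r$, $\nu(r)=1$, and $\nu(u)=2(u-r)$ for $u>r$. We show that, for $U\subseteq H$ of size $u$, at most $\nu(u)$ vertices suffice to cover the visible edges with $C_e\subseteq U$. This is clear for $u\le r$, so let $u>r$.

Suppose that in each row $C$, all hubs in $U\setminus C$ have the same entry. Call it $\omega_C$, choosing zero if there are no such hubs. The ends of any edge $e$ under consideration then agree with $\omega$ outside coordinate $C_e$. So $\omega$ alone covers these edges.

Otherwise, some row $C$ splits $U\setminus C$ into non-empty sets $U_0,U_1$ according to their entries. For a visible $e$, the set $C_e$ cannot meet both. It therefore lies in $U\setminus U_0$ or in $U\setminus U_1$. The sizes $u_0,u_1<u$ of these sets satisfy $u_0+u_1=u+|C\cap U|$. By induction, it suffices to check $\nu(u_0)+\nu(u_1)\le\nu(u)$.

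- If one size is less than $r$, use the monotonicity of $\nu$.
- If $|C\cap U|=r$, both sizes exceed $r$, and equality holds.
- In the remaining case, $\nu(u_j)\le2(u_j-r)+1$ for $j=0,1$, and $u_0+u_1\le u+r-1$. The sum is at most $2(u-r)$. ∎

**Observation 8** This metric has $\Delta(S)\le4m$.

*Proof.* Fix $D$ and equivalent $K,L$. It suffices to count the nodes that score one in $K$ and zero in $L$. Such a node $i=b_e$ is determined by the trace $pa_K(i)\cap H=C_e$.

If a block $T$ meets $H$, the sets on its walk have at most $2|T\cap H|$ different traces on $H$. These blocks together contain at most $2m$ counted nodes.

A block $T$ disjoint from $H$ has only one trace, and so contains at most one counted node $b_e$. For this node, $pa_L(b_e)$ contains $C_e$, has at most $k$ elements, and differs from $a_eC_e$. Hence it omits $a_e$, which forces $a_e\in T$. Edges arising from different such blocks thus have disjoint pairs $\{a_e,b_e\}$, so they have no common vertex in $\Gamma$. By Observation 7 there are at most $2m$ of them. ∎

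Since $M\ge n/8$, we conclude that
$$\kappa(n,k)\ge\frac{M}{16m}\ge\frac{n^{1-1/r}}{256r}.$$

## Loss in maximization

*Proof of Theorem 3.* For fixed $k\ge3$ and large $n$, we have $m\le n/2$, so the preceding construction applies.

Let $\psi(i|B)=1$ if $B\cap H=C_e$ and $i\in\{a_e,b_e\}$ for some visible $e$, and let $\psi(i|B)=0$ otherwise. Define $S'$ by giving hubs local score zero and putting
$$s'(i|B)=2s(i|B)+\psi(i|B)-|B\setminus H|\qquad\text{for }i\notin H.$$
The last term counts adjacencies outside $H$, so it has no defect. The term $\psi$ can change only in blocks meeting $H$, and each trace accounts for at most two nodes. Its defect is thus at most $4m$. Hence $\Delta(S')\le12m\le24k\,n^{1/(k-1)}$.

Let $R$ be regular, with increments $\iota_e$ as in Observation 6. Exactly the $M$ edges at $\omega$ are visible in $D^\omega$. There are two cases.

*At least a third of all edges have $\iota_e\le0$.* Choose a left vertex $\omega$ with at least $M/3$ such edges. For the data $D^\omega$, let $\hat G$ be a maximizer of $R$ with the fewest arrows.

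Each $b_e$, $e\ni\omega$, scores two with parents $a_eC_e$ and at most one otherwise. If $\iota_e\le0$, it cannot have those parents in $\hat G$, since deleting $a_e\to b_e$ would not decrease $R$. The node $v(\omega)$ scores at most two, and all remaining nodes score at most zero. Therefore $S'(\hat G)\le2M-M/3+2$, whereas $S'(G^+_\omega)=2M$.

*At least two thirds of all edges have $\iota_e>0$.* Choose a right vertex $\omega$ with $P\ge2M/3$ such edges. Let $\hat G$ maximize $R$ for $D^\omega$, and let $X$ be the number of its arrows within $N\setminus H$.

Suppose that $e\ni\omega$, $\iota_e>0$ and $pa(a_e)\cap H=C_e$. Then $a_e$ is an end of one of those $X$ arrows or a parent of a hub. Otherwise it has parents exactly $C_e$ and no children, and adding $b_e\to a_e$ would increase $R$. There are thus at most $2X+km$ such edges. The number of nodes $a_e$, $e\ni\omega$, with $\psi=1$ is consequently at most
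$$\min\{M,\ M-P+2X+km\}\le M-P/2+X+km/2.$$
The only other contribution to $2s+\psi$ comes from $v(\omega)$ and is at most three. After subtracting $X$, we get $S'(\hat G)\le M-M/3+km/2+3$, whereas $S'(G^-_\omega)=M$.

In both cases the loss is at least $M/3-km/2-3=n/12-o(n)$. ∎

## Examples of score metrics II

The first example used parent sets of the largest permitted size. For large $k$, we instead let the score vary gradually with the hubs among the parents.

Let $H$ be a set of $m$ hubs, and let the data have one row, with values $x\in\{-1,1\}^H$ on the hubs. The *position* $z(B)\in\{-1,0,1\}^H$ of a set $B$ equals $x$ on $B\cap H$ and zero elsewhere.

Suppose that each index $e$ in a finite set has a node $b_e\notin H$, a set $Z_e\subseteq N\setminus Hb_e$ and a *target* $z_e\in\{-1,0,1\}^H$. Suppose also that the targets have pairwise Hamming distance at least $m/10$. With $\theta=m/30$, define
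$$\varphi_e(B)=\max\Big\{0,\,1-\frac{\operatorname{dist}(z(B),z_e)}{\theta}\Big\},\qquad s(i|B)=\sum_{e:\ b_e=i,\ Z_e\subseteq B}\varphi_e(B).\tag{5}$$
This gives a decomposable metric.

Fix the data and equivalent $K,L$. Call $e$ *active* if $Z_e\subseteq pa_K(b_e)$ and $\varphi_e(pa_K(b_e))>0$. Call a block $T$ *critical* if some active $e$ has $b_e\in T$ and $Z_e\cap T\neq\emptyset$.

**Observation 9** If there are $q$ critical blocks, then $S(K)-S(L)\le1800+60q$.

*Proof.* Only active indices can contribute positively to the difference, and each contributes at most one.

For distinct active $e$ with $b_e\in T$, the positions of the sets $pa_K(b_e)$ are more than $\theta$ apart. Along the closed walk of $T$, the position travels a total distance of $2|T\cap H|\le60\theta$. So each block has at most 60 active indices.

In a non-critical block, an active $e$ also satisfies $Z_e\subseteq pa_L(b_e)$, since the two parent sets agree outside $T$. It then contributes at most $|T\cap H|/\theta$. These blocks together contribute at most $60m/\theta=1800$. ∎

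*Proof of the linear lower bound in Theorem 1.* As $\kappa\ge\frac12$, it suffices to treat large $n$. Put $m=\lceil50000\ln n\rceil$ and assume $k\ge m+1$, which includes $k=n-1$. Take disjoint sets $V_1,V_2$ of $M=\lfloor n/4\rfloor$ nodes each, outside $H$.

There are vectors $x^v\in\{-1,1\}^H$, $v\in V_1\cup V_2$, such that
$$|\langle x^v,x^{v'}\rangle|\le m/100\qquad\text{for }v\ne v'.$$
Indeed, by Hoeffding's inequality, independent uniform vectors violate this with probability at most $n^2\exp(-m/20000)<1$.

Let $\Gamma$ be complete bipartite with left side $V_1$ and right side $V_2$. The data $D^v$ are $x^v$ on $H$ and one elsewhere. For $e=(a,b)$, put
$$a_e=a,\quad b_e=b,\quad C_e=\{h\,;\,x^a_h=x^b_h\},\quad Z_e=\{a\},\quad z_e=(x^a+x^b)/2.$$
The difference of two targets is half a signed sum of two or four distinct vectors $x^v$. Its squared length is at least $0.49m$, and its entries have absolute value at most two. So the Hamming distance exceeds $m/10$, and (5) applies.

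Conditions (T1) and (T2) are immediate. Condition (T3) holds because $z(a_eC_e)=z_e$ at both ends of $e$. Hence $\rho(S)\ge M/4$.

Now take arbitrary data $x$. A critical block contains both ends of an active edge $e$. On $C_e$, the vector $x$ differs from $z_e$ in fewer than $\theta$ places. Since $|C_e|\ge0.495m$,
$$\langle x,z_e\rangle\ge|C_e|-2\theta>0.4m.$$
The block therefore contains a node $v$ with $\langle x,x^v\rangle>0.4m$. Sum the vectors $x^v$ chosen from the $q$ critical blocks. The Cauchy–Schwarz inequality gives
$$(0.4mq)^2\le m\,(qm+q^2m/100),$$
so $q\le6$. Thus $\Delta(S)\le2160$ and $\kappa(n,k)\ge M/8640$. This completes the proof of Theorem 1. ∎

## Examples of score metrics III

When the data are fixed, the number of critical blocks is limited by acyclicity.

*Proof of the lower bound in Theorem 2.* It suffices to treat large $k$. Put $m=\lfloor k/2\rfloor$ and $M=\lfloor k/4\rfloor$, and fix $x=(1,\dots,1)$. Outside $H$, take a set $V=\{\alpha_j,\beta_j\,;\,j\in\mathbb Z_M\}$ of $2M$ nodes.

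The two sides of $\Gamma$ are copies of $\mathbb Z_M$. Give each vertex $\omega$ an independent, uniformly random subset $F_\omega\subseteq V$. For a pair $e=(\omega,\omega')$ of a left and a right vertex, put $a_e=\alpha_{\omega+\omega'}$ and $b_e=\beta_{\omega+\omega'}$. Make $e$ an edge if
$$b_e\in F_\omega\setminus F_{\omega'}\qquad\text{and}\qquad a_e\in F_{\omega'}\setminus F_\omega.$$
This event has probability $1/16$. Hence, with probability at least $1/32$, there are at least $M^2/32$ edges.

Let $p=\lceil14\ln k\rceil$. A *bad configuration* consists of $p$ distinct nodes of $V$ and $p$ disjoint sets $J_1,\dots,J_p$, each of one or two vertices of $\Gamma$, such that every one of these nodes lies in $\bigcup_{\omega\in J_l}F_\omega$ for every $l$. The probability that one exists is at most
$$k^{3p}(3/4)^{p^2}\le k^{-p}<1/32.$$
Fix an outcome with at least $M^2/32$ edges and no bad configuration.

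Choose sets $Q_e\subseteq H$ whose pairwise symmetric differences have size at least $m/10$. For large $k$, random subsets have this property with positive probability, by Hoeffding's inequality. Use (5) with $z_e$ the indicator vector of $Q_e$ and
$$Y_e=V\setminus(F_\omega\cup F_{\omega'}),\qquad C_e=Y_eQ_e,\qquad Z_e=a_eY_e.$$
Then $|C_e|\le k-2$, and (T1) and (T3) hold. At a left vertex $\omega$, the nodes $b_e$ are distinct and lie in $F_\omega$, while all sets $a_fC_f$, $f\ni\omega$, avoid $F_\omega$. The symmetric statement holds on the right, which proves (T2). Thus $\rho(S)\ge M/128$.

Given equivalent $K,L$, list the critical blocks $T_1,\dots,T_q$ in the order from Observation 5. For each $T_j$, choose a witnessing active edge $e_j=(\omega_j,\omega'_j)$. Write $b_j=b_{e_j}$ and choose $c_j\in Z_{e_j}\cap T_j$. By construction,
$$c_j\notin F_{\omega_j},\qquad b_j\notin F_{\omega'_j}.$$
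For $l<j$, the set $Y_{e_l}\subseteq pa_K(b_l)$ misses the later block $T_j$. Hence
$$b_j,c_j\in F_{\omega_l}\cup F_{\omega'_l}\qquad\text{for }l<j.$$

Consider any subsequence of $2p$ of the distinct edges $e_j$.

- If they share a left end, the last $p$ nodes $c_j$ and the first $p$ right ends form a bad configuration.
- If they share a right end, the last $p$ nodes $b_j$ and the first $p$ left ends form one.
- If they are pairwise disjoint, the last $p$ nodes $b_j$ and the first $p$ pairs of ends form one.

The graph formed by $e_1,\dots,e_q$ therefore has all degrees below $2p$ and no matching of size $2p$. The ends of a maximal matching cover its edges, so $q\le8p^2$. Observation 9 gives $\Delta(S)\le1800+480p^2$, and the lower bound follows. ∎

## Conclusions

For decomposable metrics on discrete data, the results show that

- with at most two parents, there is always a regular metric within $27$ times the defect;
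- with a fixed bound $k\ge3$, the optimal factor has order $n^{1-1/(k-1)}$, and a loss of this order can occur in maximization as well;
- without a parent bound, the optimal factor has order $n$;
- for one fixed database, an affine function of the standard imset approximates the metric within $k+1$ times the defect, so maximizing it loses at most $2(k+1)\Delta$.

The lower bounds are worst-case statements, obtained from specially constructed metrics. They do not assert that a particular metric such as K2 is this far from regularity. The exact dependence on $k$ in Theorem 1, and the logarithmic gap in Theorem 2, remain open.

## Literature

- D. Avis: A survey of heuristics for the weighted matching problem, *Networks* 13 (1983) 475-493.
- A.K. Chandra, M.L. Furst, R.J. Lipton: Multi-party protocols, *Proceedings of STOC* 1983.
- F. Chierichetti, A. Das, A. Dasgupta, R. Kumar: Approximate modularity, *Proceedings of FOCS* 2015.
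- G.F. Cooper, E. Herskovits: A Bayesian method for the induction of probabilistic networks from data, *Machine Learning* 9 (1992) 309-347.
- J. Cussens, D. Haws, M. Studený: Polyhedral aspects of score equivalence in Bayesian network structure learning, *Mathematical Programming* 164 (2017) 285-324.
- U. Feige, M. Feldman, I. Talgam-Cohen: Approximate modularity revisited, *Proceedings of STOC* 2017, arXiv:1612.02034.
- D.H. Hyers: On the stability of the linear functional equation, *Proceedings of the National Academy of Sciences USA* 27 (1941) 222-224.
- N.J. Kalton, J.W. Roberts: Uniformly exhaustive submeasures and nearly additive set functions, *Transactions of the American Mathematical Society* 278 (1983) 803-816.
- W. Mader: Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte, *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 37 (1972) 86-97.
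- S. Nazari, M. Arashi, A. Sadeghkhani: Scalable Bayesian structure learning of directed acyclic graphs via Laplace approximation, with an application to breast cancer gene expression networks, arXiv:2607.10222 (2026).
- M. Studený: An algebraic approach to learning Bayesian networks, Seventh Valencia International Meeting on Bayesian Statistics, Tenerife 2002.
- M. Studený: Probabilistic Conditional Independence Structures, Springer 2005.
- T. Verma, J. Pearl: Equivalence and synthesis of causal models, *Proceedings of UAI* 1990.
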